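# A NOTE ON THE CUTOFF RULE FOR DISCOUNTED TWO-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Kakigi's theorem that a cutoff rule is optimal for the discounted Bernoulli two-armed bandit with two simple hypotheses. Two designs are run on the same outcomes, and their continuations are exchanged when they first meet. This one exchange shows that the advantage of an arm is strictly monotone in the prior probability.

**1. Introduction.** On each day a player chooses one of two Bernoulli arms, $X$ or $Y$, and collects its outcome. A success on day $n$ is worth $\beta^{n-1}$, where $0<\beta<1$. The outcomes are independent given the success probabilities $x$ and $y$, which satisfy one of two hypotheses,

$$H_0:\ x=x_0>y=y_0,\qquad H_1:\ x=x_1<y=y_1 .$$

The four values are known and may include $0$ and $1$. The player gives $H_0$ prior probability $s$ and wants a design with the largest expected discounted payoff. The cutoff design $D(s^*)$ chooses $X$ if the posterior probability of $H_0$ is at least $s^*$, and $Y$ otherwise.

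Feldman (1962) proved that $D(\frac12)$ is optimal over a finite horizon when the hypotheses are symmetric. Kelley (1974) treated general two-point priors over a finite horizon. Kakigi (1983, Theorem 2) proved that some $D(s^*)$ is optimal in the problem above. Keener (1985) also established a cutoff rule, with or without discounting, and expressed the cutoff through ladder variables. (For these papers of Kelley and Keener I rely on the published abstracts.)

Kakigi's proof is an induction on the horizon. The advantage of $X$ over $Y$ is split into three terms. One is evaluated by commuting two transition operators, the other two are handled by stochastic monotonicity of the posterior, and a limit is then taken. The underlying recursion goes back to Feldman, and it is still the method in the recent extension of his theorem by Chen, Lin and Zhang (2022).

In this note the induction, the recursion and the stochastic ordering are replaced by a direct comparison of two priors, which never uses the form of Bayes' rule. The devices are familiar ones. Viewing a design as a path through outcomes drawn in advance follows Mandelbaum (1986). Exchanging the tails of paths that meet is classical, as in Karlin and McGregor (1959). Comparing optimizers at two parameter values is in the manner of Topkis (1978). I know of no earlier proof of the theorem along these lines. Section 2 fixes notation, Section 3 contains the proof, and Section 4 computes the cutoff.

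**2. Preliminaries.** Write $\bar t=1-t$. A *design* assigns an arm to each finite history of choices and outcomes. Randomized designs are mixtures of these and can do no better. Let two sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be drawn in advance, with the $k$th choice of $X$ revealing $X_k$ and the $k$th choice of $Y$ revealing $Y_k$. All designs are run on these same sequences, and $E_i$ denotes expectation under $H_i$.

The discounted number of times that a design $\pi$ chooses $X$ is

$$C(\pi)=\sum_{n\ge1}\beta^{n-1}\,\mathbf 1\{\pi\text{ chooses }X\text{ on day }n\}.$$

Under $H_i$, a day's expected payoff given the past is $y_i$, plus $x_i-y_i$ if $X$ is chosen. The return of $\pi$ at the prior $s$ is therefore

$$W(s,\pi)=(sy_0+\bar sy_1)/\bar\beta+L_s[C(\pi)],\tag{2.1}$$

where, for a bounded random variable $Z$,

$$L_s[Z]=s\,(x_0-y_0)\,E_0Z-\bar s\,(y_1-x_1)\,E_1Z .$$

This is linear in $Z$. Since $x_0>y_0$ and $y_1>x_1$, *it is strictly increasing in $s$ whenever $Z>0$.*

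Let $v(s)=\sup_\pi W(s,\pi)$. For an arm $a$, let $T^av(s)$ be the expected outcome of $a$ plus $\beta$ times the expected value of $v$ at the resulting posterior. The next theorem is the usual principle of optimality (Blackwell, 1965), and its proof is recalled for completeness.

**THEOREM 1.** (a) *$T^av(s)$ is the maximum of $W(s,\pi)$ over designs that begin with $a$, and $v=\max\{T^Xv,T^Yv\}$.* (b) *A design that always chooses an arm $a$ maximizing $T^av$ at the current posterior is optimal.*

PROOF. The continuations after a first success and after a first failure can be chosen separately. Conditioning on the first outcome thus gives (a) with supremum in place of maximum. For a design as in (b), $n$ uses of the equation in (a) show that $v(s)$ differs from the return of the first $n$ days by at most $\beta^n/\bar\beta$. This proves (b). Choosing $a$ and then continuing as in (b) attains the supremum in (a). □

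The equation in (a) has only one bounded solution, since its right side is a contraction. So $v$ is the function that Kakigi defines as a fixed point.

**3. Form of the optimal design.** Let $\Delta=T^Xv-T^Yv$ be the advantage of beginning with $X$. The following is Kakigi's theorem, with strict monotonicity and uniqueness of the cutoff added.

**THEOREM 2.** *The function $\Delta$ is strictly increasing on $[0,1]$. The equation $T^Xv=T^Yv$ has exactly one solution $s^*$, which lies in $(0,1)$, and $D(s^*)$ is optimal for every prior.*

The proof rests on one exchange.

**LEMMA 1.** *If the design $\pi$ begins with $X$ and the design $\sigma$ begins with $Y$, then there are designs $\pi'$ beginning with $X$ and $\sigma'$ beginning with $Y$ such that, for all outcome sequences,*

$$C(\pi)-C(\sigma')=C(\pi')-C(\sigma)>0 .$$

PROOF. Let $\ell_n$ be the number of times $\pi$ chooses $X$ in the first $n$ days, minus the same number for $\sigma$. Let $\tau$ be the first $n\ge1$ with $\ell_n=0$, or $\infty$ if there is none. Let $\pi'$ make the choices of $\pi$ through day $\tau$ and those of $\sigma$ afterwards. Let $\sigma'$ do the reverse.

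To see that $\pi'$ is a design, note that a player who has followed $\pi$ for $n$ days can replay $\sigma$ on the outcomes seen so far. The replay completes $n$ days without asking for an unseen outcome exactly when $\ell_n=0$. So the player recognizes $\tau$ when it occurs. At that point he has seen precisely the outcomes that $\sigma$ has seen, and can carry on as $\sigma$. The same reasoning applies to $\sigma'$.

Since $\ell_1=1$ and $\ell_n$ moves by at most one each day, $\ell_n\ge1$ for $1\le n<\tau$. In both differences the days after $\tau$ cancel, so both equal

$$K=\sum_{n=1}^{\tau}\beta^{n-1}(\ell_n-\ell_{n-1})=\bar\beta\sum_{1\le n<\tau}\beta^{n-1}\ell_n\ \ge\ \bar\beta .$$

The summation by parts uses $\ell_0=0$, together with $\ell_\tau=0$ if $\tau<\infty$ and $|\ell_n|\le n$ if $\tau=\infty$. □

PROOF OF THEOREM 2. Let $s<t$. Take $\pi$ best at $s$ among designs beginning with $X$, and $\sigma$ best at $t$ among designs beginning with $Y$. With $\pi'$, $\sigma'$ and $K$ from Lemma 1, Theorem 1(a) and (2.1) give

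$$\Delta(s)\ \le\ W(s,\pi)-W(s,\sigma')\ =\ L_s[K]\ <\ L_t[K]\ =\ W(t,\pi')-W(t,\sigma)\ \le\ \Delta(t).$$

Each $T^av$ is a supremum of affine functions with slopes bounded by $1/\bar\beta$ in absolute value, so $\Delta$ is continuous. A prior of $0$ or $1$ is never revised, so $\Delta(0)=x_1-y_1<0$ and $\Delta(1)=x_0-y_0>0$. Hence $\Delta$ has a single zero $s^*\in(0,1)$, and is negative to its left and positive to its right. By Theorem 1(b), $D(s^*)$ is optimal. □

**4. Applications.** The proof of Theorem 2 is complete, and this section only evaluates $s^*$. At the prior $s^*$, two optimal designs and their meeting time can be written down explicitly. Expressing the cutoff through ladder variables is due to Keener (1985), and no novelty is claimed for the formula.

Let $\mu$ be the first $m$ for which the observed string $X_1,\dots,X_m$ is strictly more likely under $H_1$ than under $H_0$. Let $\nu$ be the first $n$ for which $Y_1,\dots,Y_n$ is strictly more likely under $H_0$ than under $H_1$. Either may be infinite, with $\beta^\infty=0$. Put

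$$\rho_X=\frac{1-E_1\beta^\mu}{1-E_0\beta^\mu},\qquad \rho_Y=\frac{1-E_0\beta^\nu}{1-E_1\beta^\nu}.$$

**THEOREM 3.** *The cutoff satisfies*

$$\frac{s^*}{1-s^*}=\frac{(y_1-x_1)\,\rho_X}{(x_0-y_0)\,\rho_Y}.$$

PROOF. Start from the prior $s^*$. Let $\pi$ choose $X$ for $\mu$ days and then $Y$ for $\nu$ days. Let $\sigma$ play the same two runs in the opposite order. After day $\mu+\nu$ let both apply the rule $D(s^*)$ to their common posterior.

In either order, the posterior is at least $s^*$ before each choice in the $X$ run and at most $s^*$ before each choice in the $Y$ run. Both designs are therefore optimal, by Theorems 1(b) and 2, and (2.1) gives $L_{s^*}[C(\pi)-C(\sigma)]=0$. Since $\sigma$ delays the $X$ run by $\nu$ days,

$$C(\pi)-C(\sigma)=(1-\beta^\mu)(1-\beta^\nu)/\bar\beta .$$

The formula follows because $\mu$ and $\nu$ are independent under each hypothesis. □

The special cases in Theorems 3–7 of Kakigi (1983) follow by substitution:

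- If $x_0=y_1$ and $x_1=y_0$, then $\rho_X=\rho_Y$ and $s^*=\frac12$.
- If $x_1=y_0=0$, then $\rho_X=\bar\beta/(1-\beta\bar x_0)$ and $\rho_Y=\bar\beta/(1-\beta\bar y_1)$.
- If $x_0=y_1=1$, then $\rho_X=\bar\beta/(1-\beta x_1)$ and $\rho_Y=\bar\beta/(1-\beta y_0)$.
- If $y_0=0$ and $y_1=1$, then $\rho_Y=\bar\beta$.
- If $y_0=y_1$, then $\rho_Y=1$.

In the last two cases Kakigi's bounds on $s^*$ amount to $\bar\beta\le\rho_X\le1$. These hold because $\mu\ge1$ and because each event $\{\mu=m\}$, for finite $m$, is at least as likely under $H_1$ as under $H_0$.
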